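# On the Trade-off between Space and Advice in Non-Uniform Families of Neuromata

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider a Turing machine that reads one input bit per step, has $S$ binary work cells, and consults $A$ bits of advice after its input of length $n$ has ended. Let $\sigma\ge S$ be the root of $\sigma^2(\sigma-S)=A$. We show that the language of the machine is recognized by a non-uniform family of neuromata with $\sigma+O(\log^2\sigma)$ neurons, weights and running time being unrestricted. If $S\le n/3$ and $\log^2(A+2)=o(S)$, then some such machine requires $\sigma-O(\log^2\sigma)$ neurons. For machines with a two-way input tape the upper bound holds with $n+S$ in place of $S$. This sharpens Wiedermann's simulation of PSPACE/*poly* by neuromata of polynomial size, which uses $O(n+S+A)$ neurons.

**Keywords:**
Neuromata, Turing machines with advice, non-uniform complexity, space–advice trade-off, lower bounds

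## 1 Introduction

Neuromata, introduced by Šíma and Wiedermann [17], are discrete recurrent neural nets that receive a word one bit at a time. A single neuromaton recognizes a regular language. Wiedermann [18] allowed a separate neuromaton for each input length and proved that such families of polynomial size recognize exactly PSPACE/*poly*. His construction turns a machine with space $S$ and advice length $A$ into a neuromaton with $O(n+S+A)$ neurons. The same class is obtained for nets with parallel input, even with symmetric weights [15] (cf. the survey [16]).

Finer bounds are known for simulating an $m$-state automaton. Alon, Dewdney and Ott [1] showed by counting that $\Omega((m\log m)^{1/3})$ neurons may be needed. Horne and Hush [11] and Indyk [12] showed that $O(\sqrt m)$ suffice. Look-up tables of their kind would reduce the term $A$ above to about $\sqrt A$. By Zuev's estimate of the number of threshold functions, nets with $s$ neurons have $2^{(1+o(1))s^3}$ transition maps; see Baldi and Vershynin [3], who also showed that in a feedforward net a narrow layer limits the capacity of the later weights [4]. For nets with real-valued states, the information in the weights has been related to advice length [6] and to approximation power [14]. None of these results says how much of the information in its weights a discrete net can use while its neurons also hold the data of a computation.

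In this paper we answer that question. Roughly, $s$ neurons that hold $S$ bits of data can use $s-S$ bits of each of their $s^2$ weights, and no more. Thus the cost of space $S$ and advice $A$ is the root $\sigma$ of

$$\sigma^2(\sigma-S)=A .$$

We prove this up to an additive term $O(\log^2\sigma)$ for on-line machines, which read one bit per step and use their advice after the input has ended. The upper bound holds for all $S$ and $A$. It extends to the two-way machines of [18] when the input is counted as part of the space. The lower bound is a worst-case bound and assumes $S\le n/3$ and $\log^2(A+2)=o(S)$.

For example, let $A=S^3$. Counting configurations, or counting nets, gives a lower bound of about $S$ neurons. Separate stores for the tape and the advice would need about $2S$ neurons even if both were optimal. The true cost is $(1.4655\ldots+o(1))S$.

In our simulation the same neurons keep the tape in their states and the advice in their weights. The weights are recovered while the tape holds arbitrary data, which are disturbed and then restored, as in catalytic computation [5]. The analysis uses the second-moment and doubling arguments of Erdős and Rényi [8] for random subset sums. The lower bound combines Haussler's packing theorem [10] with the small-bias functions of Alon, Goldreich, Håstad and Peralta [2].

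Section 2 fixes the models and states the known facts that we use. Section 3 proves the main theorem and derives its consequences, including a size hierarchy with additive gaps. Section 4 discusses what remains open.

## 2 Preliminaries

Logarithms are binary, and $[\cdot]$ is the truth value of a condition. A *threshold function* is a Boolean function $[\lambda(y)\ge0]$, where $\lambda$ is an affine form with integer coefficients of any magnitude.

A *neuromaton* of *size* $s$ has $s$ neurons with states in $\{0,1\}$. Among them are an *input*, a *terminal* and an *output* neuron. Its *configuration* $c_t\in\{0,1\}^s$ lists the states at time $t$, and $c_0$ is prescribed. On a word $x_1\ldots x_n$, $n\ge1$, the input neuron has state $x_t$ at times $1\le t\le n$ and state 0 afterwards. The terminal neuron has state 1 exactly at times $t\ge n$. The state of any other neuron at time $t+1$ is a fixed threshold function of $c_t$; loops are allowed. The word is *accepted* if the output neuron has state 1 at some time $t\ge n$.

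As in [18], a family $\mathcal N_1,\mathcal N_2,\ldots$ *recognizes* a language $L$ if, among the words of length $n$, the neuromaton $\mathcal N_n$ accepts exactly those in $L$.

We use advice in the sense of Karp and Lipton [13]. Since constant factors matter here, space and advice are both measured in bits.

**Definition 2.1** *An on-line machine with space $S(n)$ and advice $A(n)$ is a deterministic Turing machine with a fixed number of work tapes that operates on inputs of length $n$ as follows.*

- *Each tape consists of a number of cells, depending only on $n$, between two end markers. There are $S(n)$ cells in total. Each holds one bit, initially 0.*
- *In step $t\le n$ the machine receives $x_t$. In every later step it receives an end symbol.*
- *After the input has ended, the machine has two-way read-only access to a binary advice string that depends only on $n$ and has length at most $A(n)$. Only then may it halt.*

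**Definition 2.2** *An off-line machine is defined in the same way, except that it has a two-way read-only input tape and may read its advice at any time.*

Off-line machines with polynomial space and advice accept exactly PSPACE/*poly*. An off-line machine with space $S$ becomes an on-line machine with space $n+S$ if it first copies its input to an additional tape.

For $S\ge2$ and $A\ge0$ let $\sigma(S,A)$ be the root of $x^2(x-S)=A$ with $x\ge S$. It is unique because the left side increases for $x\ge S$. Clearly

$$\max\{S,A^{1/3}\}\le\sigma(S,A)\le S+\min\{A^{1/3},A/S^2\}.\tag{1}$$

We shall use three known facts.

**(F1)** Determinants and products of integer matrices, and quotients of integers, are computable in uniform $\mathrm{NC}^2$. Hence any bit of a fixed composition of these operations can be computed in work space $O(\log^2\nu)$ from a read-only input of length $\nu$ (cf. [7]).

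**(F2)** There are at most $2^{s^2}$ threshold functions of $s\ge2$ variables (cf. [4]).

**(F3)** Consider a class of Boolean functions of VC dimension at most $d$ on a finite set, and let $0<\varepsilon<1$. A subclass whose members pairwise differ on more than an $\varepsilon$ fraction of the points has at most $e(d+1)(2e/\varepsilon)^d$ members [10]. Threshold functions of $s$ variables have VC dimension at most $s+1$.

## 3 The cost of space and advice in families of neuromata

Our main result is the following.

**Theorem 3.1** *Let $S(n)\ge2$ and $A(n)\ge0$ be integers, and let $\sigma=\sigma(S(n),A(n))$.*

*(i) Every language accepted by an on-line machine with space $S$ and advice $A$ is recognized by a family of neuromata of size at most $\sigma+O(\log^2\sigma)$. The hidden constant depends only on the program of the machine.*

*(ii) Suppose that $S(n)\le n/3$ for all large $n$ and that $\log^2(A+2)=o(S)$. Then some language accepted by an on-line machine with space $S$ and advice $A$ requires neuromata of size at least $\sigma-O(\log^2\sigma)$ for all large $n$.*

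For part (i) we pass through an intermediate device. A *threshold machine* is an on-line machine without advice that has two additional features, both depending arbitrarily on $n$. First, the initial contents of its tapes are prescribed. Second, each cell $j$ carries a threshold function $\varphi_j$ of the contents of all the other cells. After the input has ended, the machine may spend a step to *fire* a scanned cell $j$ that holds 0. This replaces the 0 by the current value of $\varphi_j$, and changes no other cell and no head position.

**Lemma 3.1** *If a threshold machine has $m\ge2$ cells for inputs of length $n$, then a neuromaton of size $m+O(\log m)$ accepts the same words of length $n$. The hidden constant depends only on the program.*

**Proof:** The neuromaton works in rounds of $T$ steps and simulates up to $T$ machine steps per round, as in linear speed-up [9]. The absolute constant $T$ will be fixed at the end. Let $K>2T$ be a constant power of two. Divide the cells of each tape into $K$ *banks* according to their positions modulo $K$. Write the position $p_j$ of cell $j$ on its tape with $\ell=\lceil\log(m+2)\rceil\ge2$ binary digits.

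*The cells.* Each bank has a neuron $\pi$ and two *buses*. A bus has $2\ell$ neurons, one for each value of each digit. It is either idle, with all its neurons passive, or it carries a position, with the corresponding $\ell$ neurons active. For a cell $j$ of the bank, let $\mu_j^+$ and $\mu_j^-$ count the active neurons of the first and the second bus that agree with $p_j$. These are linear forms. Each is 0 if its bus is idle, and equals $\ell$ exactly when its bus carries $p_j$.

Let $\varphi_j=[\lambda_j\ge0]$, and let the integer $W$ exceed every $|\lambda_j|$ on all Boolean arguments. Cell $j$ is represented by a single neuron $y_j$ with the rule

$$y_j\leftarrow\big[\,W(2I_j+1-\pi)+\lambda_j(y)\ge0\,\big],\qquad I_j=(2\ell-1)y_j+\mu_j^+-\mu_j^--\ell .$$

When $\pi=0$ the new state is $[I_j\ge0]$. So the cells keep their states while $\pi=0$ and both buses are idle. There are three commands, each lasting one step and using one bus.

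- *Set:* the first bus carries $p$, and $\pi=0$. Active cells stay active. A passive cell has $I_j=\mu_j^+-\ell$, so it becomes active exactly when $p_j=p$.
- *Clear:* the second bus carries $p$, and $\pi=0$. Passive cells stay passive. An active cell has $I_j=\ell-1-\mu_j^-$, so it becomes passive exactly when $p_j=p$.
- *Fire:* the first bus carries $p$, and $\pi=1$. Active cells have $I_j\ge1$, and passive cells with $p_j\ne p$ have $I_j\le-1$. These keep their states. A passive cell with $p_j=p$ has $I_j=0$ and takes the value $\varphi_j$.

*The controller.* A cycle of $T$ neurons, one of them active, serves as a clock. A register bit is a neuron with the rule $z\leftarrow[z+z^+-z^-\ge1]$, where $z^+$ and $z^-$ deliver set and reset pulses. An acyclic threshold circuit of depth $d$ that reads registers and cells has correct outputs once these have been stable for $d$ steps. Conjunctions of its outputs, or of their negations, with a clock neuron give one-step pulses that load registers or issue commands. Pulses for the same target are joined by a disjunction. We call this an *action*; it takes $d+O(1)$ steps.

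We need only the following circuits:

- a function of a bounded number of bits, which has depth two;
- a selection among a bounded number of numbers, which has depth two;
- a comparison of two linear forms, which is one gate;
- addition of two $O(\log m)$-bit numbers in two's complement, where each carry is one gate and each digit of the sum is a function of three bits.

Their sizes are $O(\log m)$. Their depths are absolute constants, independent of $T$ and of the program.

The registers hold the state of the machine, its head positions, and for each bank a counter of its active cells. After every command, two gates compare $\sum y_j$ over the bank with the counter, and the counter is corrected by $0$ or $\pm1$. After a *clear* command this comparison reveals the former content of the cell. Thus cells are read destructively, as in a magnetic core memory.

The input and terminal neurons feed delay lines of length $O(T)$. The first round only collects input. Every later round does the following, in all banks in parallel.

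1. It copies the $T$ input symbols of the preceding round from the delay lines. The symbol of time $t$ is the end symbol exactly when the terminal neuron was active at time $t-1$.
2. For a head at position $p$, the window $p-T,\ldots,p-T+K-1$ contains one position of each residue modulo $K$. Its offset from $p$ depends only on $p\bmod K$. The controller computes these positions and determines which are cells and which are end markers.
3. It clears the cells in the windows and records their contents.
4. It computes the effect of the next $T$ machine steps, stopping early if the machine halts or is about to fire a cell. The heads stay in the windows, so this is a function of a bounded number of bits.
5. It sets the window cells that should now hold 1. All cell neurons then agree with the tapes.
6. It issues the pending *fire* command, if there is one, and updates the state and the head positions.

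An early stop occurs only after the input has ended, so no input bit is lost. The number of actions and their depths are bounded independently of $T$. We can therefore fix $T$ so that they fit into one round. The output neuron reports whether the stored state is accepting. Apart from the $m$ cell neurons, we have used $O(\log m)$ neurons. □

Next we look for weight vectors that can be determined from points on a hyperplane, even when $S$ coordinates of these points are almost fixed. Let $m=S+r$ with $S\ge1$, and put

$$q=\lceil4\log m\rceil+3,\quad Q=2^q,\quad P=r-q,\quad N=2^P,\quad H=\lceil\log(P+1)\rceil,$$

where we assume $P\ge1$. For $\tau\in\{0,1\}^S$ let $X_\tau$ be the set of all $x\in\{0,1\}^m$ whose first $S$ bits differ from $\tau$ in at most one place.

Call $w\in\{0,\ldots,N-1\}^m$ *readable* if there is a $g\in\{0,\ldots,N-1\}^H$ with the following property. For every $\tau$ there is an $h\in\{0,1\}^H$ such that the set

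$$Z(\tau,h)=\{x\in X_\tau:\ w\cdot x+g\cdot h\equiv0\pmod N\}$$

has at most $2Qm$ elements and affinely spans $\mathbb R^m$.

**Lemma 3.2** *A uniformly random $w$ is readable with probability at least $1-1/(2m)$.*

**Proof:** Split $w=(w',w'')$ into its first $S$ and last $r$ coordinates. For $t\in\mathbb Z_N$ let
$$Y_t=\{y\in\{0,1\}^r:\ w''\cdot y\equiv t\pmod N\}.$$
Call $t$ *good* if $|Y_t|\le2Q$ and $Y_t$ affinely spans $\mathbb R^r$.

Choose $t$ uniformly and independently of $w$. For $y\ne y'$ the vector $y-y'$ has a coordinate $\pm1$, so the pair $(w''\cdot y-t,\ w''\cdot(y-y'))$ is uniform on $\mathbb Z_N^2$. Hence the events $y\in Y_t$ have probability $1/N$ and are pairwise independent. Put

$$\chi(y)=(1,2y_1-1,\ldots,2y_r-1)^{\mathsf T},\qquad G=\sum_{y\in Y_t}\chi(y)\chi(y)^{\mathsf T}.$$

Since $2^r/N=Q$, the matrix $G$ has expectation $QI$, and each of its entries has variance at most $Q$. By Markov's inequality for the squared Frobenius norm,

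$$\Pr\big(\|G-QI\|_F\ge Q\big)\le(r+1)^2/Q\le m^2/Q .$$

If $\|G-QI\|_F<Q$, then $G$ is nonsingular and its first diagonal entry $|Y_t|$ is less than $2Q$, so $t$ is good. Apply Markov's inequality again, now over $w$. Except with probability $4m^3/Q\le1/(2m)$, at most a $1/(4m)$ fraction of the residues are not good. We show that every such $w$ is readable.

Call $t$ *safe* if $t$ and all $t\pm w_j$ with $j\le S$ are good. The set $V_0$ of unsafe residues has density at most $(2S+1)/(4m)\le1/2$. For $i=1,\ldots,H$ put $V_i=V_{i-1}\cap(V_{i-1}+g_i)$. Averaged over $g_i\in\mathbb Z_N$, the density of $V_i$ is the square of the density of $V_{i-1}$. Choose $g_i$ so that it is at most this square. Then $V_H$ has density at most $2^{-2^H}<1/N$ and is empty. This means that for every residue $b$, some $b-g\cdot h$ with $h\in\{0,1\}^H$ is safe.

Given $\tau$, choose $h$ so that $t=-w'\cdot\tau-g\cdot h$ is safe. Let $\tau^{(j)}$ be $\tau$ with bit $j$ flipped. The set $Z(\tau,h)$ is the union of $\{\tau\}\times Y_t$ and the $S$ sets $\{\tau^{(j)}\}\times Y_{t\pm w_j}$, where the sign depends on $\tau_j$. It has at most $2Q(S+1)\le2Qm$ elements. The first set affinely spans $\{\tau\}\times\mathbb R^r$. Each of the others is nonempty and adds the direction of coordinate $j$. □

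**Proof of Theorem 3.1(i):** Let $\mathcal M$ be the given machine, and fix $n$. Let $m$ be the least positive integer with $m-\lceil4\log m\rceil-3\ge\sigma+1$. Then $m=\sigma+O(\log\sigma)$. With $r=m-S$ and the notation above, $P\ge\sigma-S+1$, and therefore

$$(m-1)mP\ge\sigma^2(\sigma-S)=A .$$

*Storing the advice.* Pad the advice with zeros and cut it into vectors $a_1,\ldots,a_{m-1}$, each consisting of $m$ numbers of $P$ bits. Let $a_m=0$. Take a uniformly random vector $\rho$ of the same format and put $w_i=a_i\oplus\rho$, bitwise. Each $w_i$ is uniform. By Lemma 3.2 and the union bound, we can fix $\rho$ so that all of $w_1,\ldots,w_m$ are readable. Let $g_i$ now denote a vector witnessing that $w_i$ is readable. Since $a_i=w_i\oplus w_m$, it suffices to recover individual bits of the $w_i$.

We build a threshold machine. Its *main cells* $x_1,\ldots,x_m$ are the $S$ cells of $\mathcal M$ followed by a scratch tape of $r$ cells. It also has $O(\log^2m)$ auxiliary cells. Their initial contents record $S$, $r$, $q$, the tape lengths and the advice length. Among them are two bits $z,\delta$, a vector $h$ of $H$ bits, and a binary number $\kappa<m+H$. Main cell $i$ carries the function

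$$\varphi_i=\Big[\sum_{j\ne i}w_{ij}x_j+w_{ii}z+g_i\cdot h-N\kappa-\delta\ge0\Big].$$

Auxiliary cells carry constant functions.

By moving $x_i$ to $z$, firing the emptied cell $i$, and restoring it, the machine can test whether $w_i\cdot x+g_i\cdot h\ge N\kappa+\delta$. Doing this for $\delta=0$ and $\delta=1$, it tests the equation

$$w_i\cdot x+g_i\cdot h=N\kappa.\tag{2}$$

The left side lies in $[0,(m+H)N)$. By trying all $\kappa$, the machine decides whether the left side is divisible by $N$, and if so finds the quotient $\kappa(x)$. We then call $x$ a *hit*.

*Reading a weight.* Suppose that the cells of $\mathcal M$ hold $\tau$, and fix $i$ and $h$. The machine can run through $X_\tau$ in a fixed order. For $j=0,\ldots,S$ it flips cell $j$ (no cell if $j=0$), counts through all $2^r$ contents of the scratch tape, and flips cell $j$ back. After such a pass the cells of $\mathcal M$ hold $\tau$ again.

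Let $R=2Qm=O(m^5)$. Let $U$ be the $R\times(m+1)$ matrix whose rows are the vectors $(x,1)$ for the first $R$ hits, and let $\gamma$ be the column of their quotients $\kappa(x)$. If there are fewer hits, fill both with zero rows. Any requested entry of $U$ or $\gamma$ is found in one pass, using $O(\log m)$ auxiliary cells to count the hits. So the machine can treat $U$, $\gamma$ and $N=2^P$ as a read-only input of length $m^{O(1)}$ without storing them.

By (2), $U\,(w_i,\ g_i\cdot h)^{\mathsf T}=N\gamma$. Whenever $\det(U^{\mathsf T}U)\ne0$, it follows that

$$(w_i,\ g_i\cdot h)^{\mathsf T}=N\,(U^{\mathsf T}U)^{-1}U^{\mathsf T}\gamma.\tag{3}$$

Since $w_i$ is readable, the determinant is nonzero for at least one $h$. The machine tries the values of $h$ until it finds one. It then computes the desired bit of $w_{ij}$ from (3) by Cramer's rule. By (F1), both tasks need only $O(\log^2m)$ auxiliary cells.

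*The simulation.* While the input lasts, the threshold machine runs $\mathcal M$ step for step. Afterwards it keeps the position of the advice head in a counter of $O(\log m)$ bits. Before each step of $\mathcal M$ it saves the work head positions, computes the scanned advice symbol as above, and returns the heads to their places. Its program does not depend on $n$, and it has $m+O(\log^2m)$ cells. Lemma 3.1 gives a neuromaton of size $\sigma+O(\log^2\sigma)$. □

We turn to the lower bound. The low-order information in the weights affects only a small set of configurations. A net that relies on this information must lead many computations through that set, and so must forget part of its data. We therefore need functions that can rarely be evaluated once part of the argument has been forgotten.

Let $k\ge4$ be even. Fix an irreducible polynomial of degree $k/2$ over $\mathrm{GF}(2)$, and use it to identify $\{0,1\}^{k/2}$ with $\mathrm{GF}(2^{k/2})$. Write $\tau\in\{0,1\}^k$ as a pair $(\xi,\eta)$ of halves. Following the powering construction of [2], for $a\in\{0,1\}^D$ put

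$$f_a(\tau)=\Big\langle\sum_{0\le i<D}a_i\xi^i,\ \eta\Big\rangle,$$

where the brackets denote the inner product modulo 2. Note that $f_a$ is linear in $a$ and that $f_a(0)=0$. Let $f_a^*$ agree with $f_a$, except that $f_a^*(0)=1$.

**Lemma 3.3** *(a) For every $a$ and every $u\ne0$ there is a $\tau$ with $f^*_a(\tau\oplus u)\ne f^*_a(\tau)$.*

*(b) If $a^1,\ldots,a^k\in\{0,1\}^D$ are linearly independent over $\mathrm{GF}(2)$, then the map $\tau\mapsto(f_{a^1}(\tau),\ldots,f_{a^k}(\tau))$ takes at least $2^k/D^2$ values.*

**Proof:** (a) For each $\xi$, the number of $\eta$ with $f_a(\xi,\eta)=1$ is $0$ or $2^{k/2-1}$, which is even. So $f_a^*$ has an odd number of ones. A function with a nonzero period has an even number.

(b) For $a\ne0$, the mean $\mathbb E(-1)^{f_a}$ is the fraction of field elements that are roots of $\sum a_i\xi^i$. It is at most $(D-1)2^{-k/2}$. Two independent uniform arguments have the same image with probability

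$$2^{-k}\sum_{a\in\mathrm{span}(a^1,\ldots,a^k)}\big(\mathbb E(-1)^{f_a}\big)^2\le2^{-k}+(D-1)^22^{-k}\le D^22^{-k}.$$

By the Cauchy–Schwarz inequality, this probability is at least the reciprocal of the number of values. □

**Proof of Theorem 3.1(ii):** Let $n$ be large. Put $D=\max\{A-S,0\}$. Let $k$ be the largest even number not exceeding $S-C_0\log^2(S+A)$, where $C_0$ is a sufficiently large constant. By (1) and the assumptions,

$$S-k=O(\log^2\sigma),\qquad S/2\le k<S,\qquad 3(k+1)\le n .$$

*The machine.* Its first tape has $k$ cells. While reading the input, the head sweeps back and forth over this tape and adds each input bit modulo 2 to the scanned cell. On an end marker it discards the input bit and turns. Thus a sweep takes $k+1$ steps. When the input ends, the machine accepts if the tape content $\tau$ satisfies $f_a^*(\tau)=1$.

If $D=0$, no advice is needed. Otherwise the advice is the irreducible polynomial followed by $a$, which makes $k/2+1+D\le A$ bits. Multiplication by $\xi$ has the matrix $\sum_j\xi_j\Gamma^j$, where $\Gamma$ is the companion matrix of the polynomial. An entry of its $i$-th power, $i<D$, is computed by recursively halving the exponents. The recursion has depth $O(\log(k+D))$ and uses $O(\log(k+D))$ bits per level. Hence $f_a^*(\tau)$ can be evaluated in the remaining $S-k$ cells if $C_0$ is large enough.

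For each $a$, consider the least size of a neuromaton that agrees with this machine on all words of length $n$. Let $s$ be the maximum of these sizes, and define the language at length $n$ by an $a$ attaining it. We must show that $s\ge\sigma-O(\log^2\sigma)$, so we may assume $s\le\sigma$. For every $a$ fix a correct neuromaton $\mathcal N_a$ with exactly $s$ neurons, adding idle ones if necessary. Number the three distinguished neurons in the same way in all of them.

*The net must remember $k$ bits.* Consider only words whose nonzero bits fall on cells during the last three complete sweeps. Let $u,v,v'\in\{0,1\}^k$ be the vectors added to the tape in these sweeps. Such a word is accepted exactly when $f_a^*(u\oplus v\oplus v')=1$. Let the sweep of $u$ end at time $t_0$, and that of $v$ at time $t_1=t_0+k+1$. Then $0<n-t_1\le2k+1$.

For $t_0\le t\le t_1$ let $c^a_t(u,v)$ be the configuration of $\mathcal N_a$ at time $t$. It does not depend on $v'$, and for $t=t_0$ it does not depend on $v$. For fixed $a$, $v$ and $t$,

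$$u\mapsto c_t^a(u,v)\quad\text{is injective.}\tag{4}$$

Indeed, equal configurations for $u\ne\bar u$ would give $f_a^*(u\oplus v\oplus v')=f_a^*(\bar u\oplus v\oplus v')$ for all $v'$, contrary to Lemma 3.3(a). In particular $s\ge k$. If $D=0$, then $\sigma\le S+1$ by (1), and we are done. Assume from now on that $D\ge1$.

*A coarse description of the net.* Put

$$\beta=\frac{2^k}{10k^2D^2},\qquad\varepsilon=\frac{\beta}{s2^s}.$$

Then $\varepsilon<1$, and $\beta\ge1$ for large $n$. Let $\mathcal C$ be a maximal set of threshold functions of $s$ variables that pairwise differ on more than an $\varepsilon$ fraction of $\{0,1\}^s$. Every threshold function differs from some member of $\mathcal C$ on at most $\varepsilon2^s=\beta/s$ points. Since $\log(1/\varepsilon)=s-k+O(\log\sigma)$, (F3) gives

$$\log|\mathcal C|\le(s+1)\big(s-k+O(\log\sigma)\big).\tag{5}$$

Replace each threshold function of $\mathcal N_a$ by such a member of $\mathcal C$, and call the resulting list of functions $\widetilde{\mathcal N}_a$. Let $B_a$ be the set of configurations on which at least one function has changed its value. Then $|B_a|\le\beta$.

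Call $(u,v)$ *exceptional for $a$* if $c_t^a(u,v)\in B_a$ for some $t_0\le t<t_1$. By (4), each $v$ occurs in at most $(k+1)\beta$ exceptional pairs. By averaging, some $u_a$ occurs in at most $(k+1)\beta$ exceptional pairs. The *signature* of $a$ consists of $\widetilde{\mathcal N}_a$, the vector $u_a$, and the configuration of $\mathcal N_a$ at time $t_0$ for $u=u_a$. There are at most $|\mathcal C|^s2^{k+s}$ signatures.

*Few strings share a signature.* Suppose that linearly independent strings $a^1,\ldots,a^k$ have the same signature $(\widetilde{\mathcal N},u,c)$. Let $B=\bigcup_iB_{a^i}$, so that $|B|\le k\beta$. For each $v$, start $\widetilde{\mathcal N}$ in configuration $c$ at time $t_0$ and run it on the rest of the word given by $(u,v,0)$. We assign a label to $v$.

If $v=u$, or if $(u,v)$ is exceptional for some $a^i$, then $v$ gets a label of its own. There are at most $1+k(k+1)\beta$ such vectors.

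For any other $v$, each of the $k$ neuromata $\mathcal N_{a^i}$ follows the run of $\widetilde{\mathcal N}$ from time $t_0$ to time $t_1$. From then on, each follows it up to and including its first configuration in $B$. Let $t\ge t_1$ be the first time at which the run accepts or is in $B$.

- If there is no such $t$, the label is "reject". None of the $k$ neuromata accepts.
- If the run accepts at time $t$, the label is "accept". All $k$ neuromata accept.
- Otherwise the label is the configuration at time $t$ together with $\min\{t,n\}$. Each $\mathcal N_{a^i}$ is in this configuration and has not yet accepted, and all further input bits are 0. So the label determines, for each $i$, whether $\mathcal N_{a^i}$ accepts.

In every case the label determines the values $f_{a^i}(u\oplus v)$ for all $i$, because $f_{a^i}$ and $f^*_{a^i}$ agree at $u\oplus v$ when $v\ne u$. The number of labels is at most

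$$1+k(k+1)\beta+2+k\beta(2k+2)<10k^2\beta=2^k/D^2 .$$

As $u\oplus v$ ranges over all of $\{0,1\}^k$, this contradicts Lemma 3.3(b).

*Counting.* The strings with a given signature therefore span a space of dimension less than $k$. Hence $2^D\le2^k\,|\mathcal C|^s\,2^{k+s}$. Using (5), $A=D+S$ and $S\le2k\le2s$, we obtain

$$A\le(s+1)^2\,(s-k+C_1\log\sigma)$$

for a constant $C_1\ge1$. Let $s'=s+(S-k)+C_1\log\sigma$. Then $s'\ge s+1$ and $s'-S=s-k+C_1\log\sigma\ge0$. So $s'^2(s'-S)\ge A$, which means $s'\ge\sigma$. Therefore $s\ge\sigma-O(\log^2\sigma)$. □

By copying the input to a work tape and using (1), we obtain a sharper form of the inclusion of PSPACE/*poly* proved in [18].

**Corollary 3.1** *A language accepted by an off-line machine with space $S\ge1$ and advice $A$ is recognized by neuromata of size*

$$\sigma(n+S,A)+O(\log^2(n+S+A))\ \le\ n+S+\min\Big\{A^{1/3},\frac A{(n+S)^2}\Big\}+O(\log^2(n+S+A)).$$

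In particular, advice of length $O((n+S)^2)$ is absorbed by the error term. Where both parts of Theorem 3.1 apply, they also determine the price of the cheaper resource.

**Corollary 3.2** *Under the assumptions of Theorem 3.1(ii), the worst-case size of neuromata simulating an on-line machine with space $S$ and advice $A$ is*

- *$S+(1+o(1))A/S^2$, if $S^2\log^2S=o(A)$ and $A=o(S^3)$;*
- *$(\psi+o(1))S$, if $A=S^3$, where $\psi=1.4655\ldots$ is the real root of $\psi^3=\psi^2+1$;*
- *$A^{1/3}+(1/3+o(1))S$, if $S^3=o(A)$.*

**Proof:** In the first case $\sigma\sim S$ and $\sigma-S=A/\sigma^2$. In the second case $\sigma=\psi S$. In the third case $S/\sigma\to0$ and $A^{1/3}=\sigma(1-S/\sigma)^{1/3}=\sigma-(1/3+o(1))S$. Each time $O(\log^2\sigma)$ is within the stated error. □

The small error term also yields a fine size hierarchy.

**Corollary 3.3** *There is a constant $C$ with the following property. If $s(n)$ is an integer with $3\le s(n)\le2^{n/3}$ for all large $n$, then there is a language that, for all large $n$, is recognized with $s+C\log^2s$ neurons but not with $s$ neurons.*

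**Proof:** Put $A=s^3$ and $S=\lceil\log A\rceil\le n$. An on-line machine stores the first $S$ input bits as a number $j$. After the input has ended, it counts $j$ down while moving the advice head. It accepts if advice bit number $j$, counted from 0, exists and equals 1. The advice strings of length $A$ give $2^{s^3}$ different sets of words of length $n$. By Theorem 3.1(i) and (1), each is accepted with $s+O(\log^2s)$ neurons. By (F2), neuromata of size at most $s$ accept at most $2^{(s-2)s^2+s}<2^{s^3}$ such sets. □

This proof also bears on Corollary 3.1(ii) of [18], which identifies the languages of neuromata of logarithmic size with on-line LOGSPACE/*log*. For $s=\lceil\log n\rceil$ we obtain at least $2^{\log^3n}$ sets of words of length $n$, each accepted with $O(\log n)$ neurons. An ordinary Turing machine with $c\log n$ advice bits accepts at most $2n^c$ such sets. Diagonalizing against each pair of a machine and an integer $c$ at a separate length gives a language outside LOGSPACE/*log* that has neuromata of logarithmic size. So that equality fails when size means the number of neurons and the weights are unrestricted.

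## 4 Conclusions

The states and the weights of a neuromaton are not independent stores. Every bit of data that the net must preserve costs one usable bit in each of its weights. For on-line machines with $S\le n/3$ and $\log^2(A+2)=o(S)$, the resulting equation $\sigma^2(\sigma-S)=A$ gives the worst-case number of neurons up to an additive $O(\log^2\sigma)$.

Two questions remain open. First, our lower bound uses the input stream to force the net to keep its memory full. We have not proved optimality for $S>n/3$, and in particular we do not claim it for Corollary 3.1. Second, our simulation spends time exponential in $\sigma-S$ on each advice bit. The model of [18] permits this, but we do not know whether the same size can be reached with polynomial slowdown.
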